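# Constraint violation versus disturbance gain: limits of static feedback and relaxed initial state MPC for stable linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softened state constraints in model predictive control (MPC) are enforced more accurately by raising a penalty weight. We determine what this accuracy costs in robustness for stable linear plants with polytopic constraints. Let $\nu$ be the largest nominal constraint violation of a static state feedback on the MPC feasible set, and let $\gamma$ be its disturbance gain. Consider a square constrained output without zeros on the unit circle, with all other constraints sufficiently loose.

(i) If there is a non-minimum-phase zero, the smallest gain of any static feedback has exact order $1/\nu$, once the horizon exceeds a multiple of $\log(1/\nu)$. The relaxed initial state MPC of Köhler and Zeilinger attains this order up to a factor $\sqrt{\log(1/\nu)}$.

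(ii) If there is no such zero, the gain of this MPC is bounded uniformly in the horizon and the weight $\lambda$. Its cumulative squared nominal violation is then $O(1/\lambda^2)$ instead of the known $O(1/\lambda)$.

For general polytopic constraints, a uniform gain is possible exactly when the feasible sets are finitely determined, and every intermediate order $\nu^{-\theta}$, $\theta\in(0,1)$, occurs in dimension four.

## 1 Introduction

Köhler and Zeilinger [1] make MPC globally feasible by optimizing over the initial state of the prediction and penalizing its distance to the measured state with a weight $\lambda$. For open-loop stable systems, they prove input-to-state stability (ISS). Under quadratic bounds, they also show that the cumulative squared constraint violation is $O(1/\lambda)$ in nominal operation, and that disturbances increase the cost by at most $O(\lambda)$ times their energy. One guarantee thus deteriorates as fast as the other improves. We ask whether this exchange comes from the analysis, the controller, or the plant.

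*Related work:* Zafiriou and Chiou [2] determine how much softening a given single-input MPC needs for stability. Scokaert and Rawlings [3] discuss the compromise between the size and the duration of violations. ISS of a soft-constrained design is shown in [4]. These results concern particular controllers.

Non-minimum-phase constraints restrict the set of recoverable states [5,6], and they can make safety filters internally unstable [7]. Our reduction to the unstable zero dynamics follows the viewpoint of [6], which establishes semi-global stabilizability in the recoverable region. We quantify the robustness that any static feedback loses as this region is exhausted.

Boccia, Grüne and Worthmann [8] relate stationarity of the feasible sets to the growth of the value function near the boundary of the viability kernel. Our Lemma 1 is a quantitative form of the convexity argument used in that literature. Grimm et al. [9] construct nonlinear examples in which arbitrarily small disturbances prevent an MPC from converging. Our disturbances act in the same way, but against every static feedback and on linear plants with convex constraints. We know of no earlier controller-independent bound that links violation and gain in this way.

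*Contribution:* For stable linear plants with polytopic constraints, we prove:

- horizon-independent bounds for the scheme of [1], and achievability of $\gamma=O(1/\nu)$ (Theorem 1);
- a necessary and sufficient condition for a uniformly bounded gain (Theorem 2);
- the matching lower bound for all static feedbacks, for square non-minimum-phase outputs without unit-circle zeros, loose remaining constraints and long horizons (Theorem 3, the main result);
- examples with optimal gain of order $\nu^{-\theta}$, on which the scheme of [1] is polynomially suboptimal for long horizons (Theorem 4).

*Outline:* Section 2 defines the trade-off. Sections 3 and 4 give the upper and lower bounds. Section 5 treats single-input plants, and Section 6 contains the examples.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. Sums of sets are Minkowski sums, and $x^+$ is the successor of $x$. The letters $c,C$ denote positive constants that may change from line to line. They depend on the problem data, but not on the horizon, the weight, the violation level or the feedback.

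## 2 Problem setup

We consider
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m,$$
with a soft constraint $x\in\mathbb X$ and stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$. A trajectory is *nominal* if $w\equiv0$. The design is that of [1, Sec. 5].

**Assumption 1** (Constrained LQR). The matrix $A$ is Schur and $Q,R\succ0$. The sets $\mathbb X,\mathbb U$ are compact polytopes with the origin in their interior. The terminal cost $V_{\rm f}$ is the unconstrained LQR cost, and $\mathbb X_{\rm f}$ is the maximal constraint-admissible invariant set of the LQR.

Let $A^\top PA-P+Q=0$ and write $|x|:=\|x\|_P$. We denote the unit ball of this norm by $\mathbb B$ and the distance to a set $\mathbb S$ by $|x|_{\mathbb S}$. Fix $\rho\in(0,1)$ and $r,\bar r>0$ with
$$|Ax|\le\rho|x|,\qquad r\mathbb B\subseteq\mathbb X_{\rm f}\subseteq\mathbb X\subseteq\bar r\mathbb B .$$

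*Nominal MPC:* Let $\mathbb X_N$, $V_N$ and $\pi_N$ be the feasible set, value function and control law for horizon $N$, with $\mathbb X_0=\mathbb X_{\rm f}$. It is standard that $\mathbb X_N\subseteq\mathbb X_{N+1}$, that $V_{\rm f}\le V_{N+1}\le V_N$ on $\mathbb X_N$ with equalities on $\mathbb X_{\rm f}$, and that
$$V_N(Ax+B\pi_N(x))\le V_N(x)-\ell(x,\pi_N(x)),\qquad x\in\mathbb X_N.\tag{1}$$
The viability kernel $\mathbb K$ is the compact convex set of states from which some nominal trajectory stays in $\mathbb X\times\mathbb U$. It contains $\mathbb X_\infty:=\bigcup_N\mathbb X_N$.

*Relaxed MPC:* By [1, Lemma 2], the relaxed scheme is $\pi_{N,\lambda}(x)=\pi_N(\bar x)$, where $\bar x$ is the unique minimizer in
$$W(x)=\min_{\bar x\in\mathbb X_N}V_N(\bar x)+\lambda|x-\bar x|^2.\tag{2}$$

**Definition 1** (Violation and gain). A *feedback* is any map $\pi:\mathbb R^n\to\mathbb U$, possibly discontinuous. For $1\le N\le\infty$, its violation $\nu_N(\pi)$ is the supremum of $|x(k)|_{\mathbb X}$ over all times and all nominal closed-loop trajectories starting in $\mathbb X_N$. Its gain $\gamma(\pi)$ is the least $\gamma$ such that
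$$\limsup_{k\to\infty}|x(k)|\le\gamma\bar w$$
for all $x(0)$, all $\bar w>0$ and all disturbances with $|w(k)|\le\bar w$. The optimal trade-off is
$$\gamma_N^*(\nu):=\inf\{\gamma(\pi):\nu_N(\pi)\le\nu\}.$$

The function $\gamma_N^*(\nu)$ is nondecreasing in $N$ and nonincreasing in $\nu$. Every linear ISS gain is at least $\gamma(\pi)$. For every feedback, open-loop stability gives
$$\limsup_{k\to\infty}|x(k)|\le C(1+\bar w).\tag{3}$$
Hence only small disturbances can make the gain large.

## 3 Achievable bounds

The following lemma shows that a margin to the boundary of $\mathbb K$ can be made to grow geometrically. Put
$$\kappa:=\frac{(1-\rho)r}{2\bar r},\qquad \tau_N:=(1+\kappa)^{-N}.$$

**Lemma 1.** Let Assumption 1 hold, $s\in[0,1]$, $t>0$ and $h=\min\{s,\kappa t\}$. For each $x\in s\mathbb K+tr\mathbb B$, there is $u\in s\mathbb U$ such that
$$Ax+Bu\in s\mathbb K+\rho tr\mathbb B,\qquad Ax+Bu+w\in(s-h)\mathbb K+(t+h)r\mathbb B$$
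for all $|w|\le\kappa\bar rt$. Furthermore, $(1-\tau_N)\mathbb K\subseteq\mathbb X_N$.

**Proof.** Write $x=sz+e$ with $z\in\mathbb K$ and $|e|\le tr$. Choose $v\in\mathbb U$ with $Az+Bv\in\mathbb K$. Then $u=sv$ gives the first inclusion. The second follows from $s\mathbb K\subseteq(s-h)\mathbb K+h\bar r\mathbb B$ and $h\bar r+\rho tr+|w|\le tr$.

For the last claim, iterate with $s=1-t$, starting from $t=\tau_N$. All sets $(1-t)\mathbb K+tr\mathbb B$ lie in $\mathbb X$ by convexity. After $N$ steps we have $t=1$, so the state is in $r\mathbb B\subseteq\mathbb X_{\rm f}$. ∎

The constants in [1, Thm. 2] involve $\max_{\mathbb X_N}V_N$, which can be unbounded in $N$. The next theorem removes this dependence.

**Theorem 1.** Let Assumption 1 hold.

(a) For all finite $N\ge1$ and all $\lambda\ge1$, we have $\gamma(\pi_{N,\lambda})\le C\sqrt\lambda$, and the closed loop satisfies
$$\sum_{k<T}|x(k)|_{\mathbb X}^2\le C\Big(|x(0)|_{\mathbb X_N}^2+\frac{1+\log\lambda}{\lambda}+\sum_{k<T}|w(k)|^2\Big)\quad\text{for all }T.\tag{4}$$

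(b) For each $\nu\in(0,1]$, there is a feedback with gain at most $C/\nu$ whose nominal trajectories from $\mathbb K$ satisfy $\sum_k|x(k)|_{\mathbb X}^2\le\nu^2$. In particular, $\gamma_\infty^*(\nu)\le C/\nu$.

**Proof. Part I:** As in [1], use the candidate $A\bar x+Bu$ in (2). Inequality (1) and $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$ give
$$W(x^+)\le W(x)-\ell(\bar x,u)-(1-\rho)\lambda|x-\bar x|^2+\frac{\lambda|w|^2}{1-\rho}.\tag{5}$$
Thus $W(x^+)\le W(x)-c_1|x|^2+\delta$, where $\delta=\lambda\bar w^2/(1-\rho)$ and $c_1>0$ is independent of $N$ and $\lambda$. Also, $W(x)\ge c|x|^2$ everywhere, and $W\le V_{\rm f}$ on $r\mathbb B$.

Suppose $2\delta\le c_1r^2$. At each step, either $c_1|x|^2\ge2\delta$ and $W$ drops by at least $\delta$, or $c_1|x|^2<2\delta$ and $W(x^+)\le C\delta$. Hence $W\le C\delta$ from some time on, which gives $\limsup|x(k)|\le C\sqrt\lambda\,\bar w$. If $2\delta>c_1r^2$, then $\bar w\ge c/\sqrt\lambda$ and (3) gives the same bound.

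**Part II:** Let $z$ be the projection of $x(0)$ on $\mathbb X_N$. Let $j\ge1$ be the least integer with $\tau_j\le\lambda^{-1/2}$, so $j\le C(1+\log\lambda)$. In (2), use the candidate $z$ if $N\le j$, and $(1-\tau_j)z\in\mathbb X_j$ otherwise. Since $V_i\le C(i+1)$ on $\mathbb X_i$,
$$W(x(0))\le C(1+\log\lambda)+2\lambda|x(0)|_{\mathbb X_N}^2 .$$
Summing (5) and using $|x|_{\mathbb X}\le|x-\bar x|$ proves (4).

**Part III:** Fix $\epsilon\in(0,1-\rho]$ and define
$$\mathbb S_t=(1+\epsilon-t)\mathbb K+tr\mathbb B,\qquad t\in[\epsilon,1+\epsilon].$$
For $x\in\bigcup_t\mathbb S_t$, let $t(x)$ be the largest $t$ with $x\in\mathbb S_t$, and let $\pi(x)$ be the corresponding input from Lemma 1. Set $\pi(x)=0$ elsewhere.

Suppose $\bar w\le\kappa\bar r\epsilon$. Zero input would give $\limsup|x(k)|\le r/2$, so the state enters $\bigcup_t\mathbb S_t$. From then on,
$$t(x^+)\ge\min\{1+\epsilon,(1+\kappa)t(x)\}.$$
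Eventually $t(x)=1+\epsilon$ and $u=0$ at all times, so $\limsup|x(k)|\le\bar w/(1-\rho)$. Using (3) for larger $\bar w$, we obtain $\gamma(\pi)\le C/\epsilon$.

On a nominal trajectory from $\mathbb K\subseteq\mathbb S_\epsilon$, the first inclusion of Lemma 1 gives
$$x(k+1)\in\big(1+\epsilon-(1-\rho)t(x(k))\big)\mathbb X .$$
The violation is at most $\bar r\epsilon$, and it vanishes once $(1+\kappa)^k\ge1/(1-\rho)$. Its squared sum is therefore at most $C\epsilon^2$. Choosing $\epsilon=c\nu$ proves (b). ∎

## 4 Closed-loop theoretical analysis: uniform gains and lower bounds

We first decide when the gain must grow. We then find the rate for output constraints.

### 4.1 Finite determination

The feasible sets are *finitely determined* if $\mathbb X_{N_0}=\mathbb X_\infty$ for some finite $N_0$.

**Theorem 2.** Let Assumption 1 hold.

(a) If the feasible sets are finitely determined, then $\gamma(\pi_{N,\lambda})\le C$ for all finite $N\ge1$ and all $\lambda\ge1$. Nominal trajectories from $\mathbb X_N$ satisfy $\sum_k|x(k)|_{\mathbb X}^2\le C/\lambda^2$.

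(b) Otherwise, $\gamma_N^*(\nu)\to\infty$ as $(N,\nu)\to(\infty,0)$.

**Proof. Part I:** We reduce (a) to finitely many horizons by the argument of [10]. For $N\ge N_0$, the cost $V_N$ is at most $\max V_{N_0}$, and each stage outside $\mathbb X_{\rm f}$ costs at least $c$. Hence there is $N_1\ge N_0$ such that every optimal prediction with $N\ge N_1$ lies in $\mathbb X_{\rm f}$ at some time $j\le N_1$. Its remaining cost is $V_{\rm f}$, so
$$V_N(x)\ge V_j(x)\ge V_{N_1}(x)\ge V_N(x).$$
By dynamic programming, neither $V_N$ nor $\pi_N$ depends on $N$ for $N>N_1$. We may therefore fix $N$.

**Part II:** The minimizer of the nominal problem is continuous and piecewise affine on the polytope $\mathbb X_N$ [11]. The square root of the cost is a norm of the initial state and the input sequence. Hence $v:=\sqrt{V_N}$ is Lipschitz, say with constant $L$. Since $v(x)\le L|x|$, inequality (1) gives $v(Ax+B\pi_N(x))\le\sigma v(x)$ for some $\sigma<1$.

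Let $z$ be the projection of $x$ on $\mathbb X_N$ and $d=|x-z|$. Convexity gives $|x-\bar x|^2\ge d^2+|z-\bar x|^2$. Optimality in (2) then yields
$$\lambda|z-\bar x|^2\le v(z)^2-v(\bar x)^2\le2Lv(z)|z-\bar x|.$$
Thus $v(\bar x)\le v(z)$ and $|z-\bar x|\le2Lv(z)/\lambda$. The distance of $x^+$ from $A\bar x+Bu\in\mathbb X_N$ is therefore at most
$$e:=\rho d+2Lv(z)/\lambda+|w|.$$
Projections are nonexpansive, so
$$d^+\le e,\qquad v(z^+)\le\sigma v(z)+Le.\tag{6}$$

Choose $\tilde\sigma\in(\max\{\rho,\sigma\},1)$. Then choose $M>0$ with $(L+M)\rho\le\tilde\sigma M$, and $\lambda_0$ with $\sigma+2L(L+M)/\lambda_0\le\tilde\sigma$. For $\lambda\ge\lambda_0$, the function $\Phi=v(z)+Md\ge c|x|$ satisfies
$$\Phi^+\le\tilde\sigma\Phi+(L+M)|w|.$$
This bounds the gain. On nominal trajectories from $\mathbb X_N$, we have $d(0)=0$, and (6) gives $d(k+1)\le\rho d(k)+C\tilde\sigma^k/\lambda$. Hence $\sum_k d(k)^2\le C/\lambda^2$. Theorem 1(a) covers $1\le\lambda\le\lambda_0$.

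**Part III:** If $\mathbb X_{j+1}=\mathbb X_j$ for some $j$, all later feasible sets coincide. In case (b), we can thus choose $x_0\in\mathbb X_{j+1}\setminus\mathbb X_j$ for each $j\ge1$. There is $\nu\in(0,1]$ such that no nominal trajectory from $x_0$, with inputs in $\mathbb U$ and violation at most $\nu$, meets $\mathbb X_{\rm f}$ by time $j$. Otherwise, a convergent subsequence of input sequences would show $x_0\in\mathbb X_j$.

Let $\nu_{j+1}(\pi)\le\nu$. The nominal closed-loop states $x(0)=x_0,\dots,x(j)$ lie in $(\bar r+1)\mathbb B\setminus r\mathbb B$. By comparing volumes, $|x(i)-x(i')|\le Cj^{-1/n}$ for some $i<i'\le j$. Starting at $x(i)$ and adding $x(i)-x(i')$ every $i'-i$ steps produces a periodic trajectory outside $r\mathbb B$. Hence $\gamma_{j+1}^*(\nu)\ge cj^{1/n}$, and monotonicity proves (b). ∎

Part II does not use finite determination. At each fixed horizon, the gain is therefore bounded in $\lambda$, in agreement with the discussion in [1, Sec. 5.1]. We show next that this bound can be exponential in the horizon.

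### 4.2 A margin along the unstable zero dynamics

**Assumption 2** (Square output constraint). We have $\mathbb X=\{x\in\mathbb X_{\rm o}:Hx\in\mathbb Y\}$, where $H\in\mathbb R^{m\times n}$ and $\mathbb X_{\rm o},\mathbb Y$ are compact polytopes with the origin in their interior. The polynomial
$$\det\begin{pmatrix}zI-A&-B\\H&0\end{pmatrix}$$
does not vanish on $|z|=1$. Its roots are called the *zeros*.

The following lemma is the usual representation of the inverse system.

**Lemma 2.** Let Assumption 2 hold. There are an integer $l$ and real matrices such that the nominal trajectories with unconstrained inputs are exactly the sequences
$$\begin{pmatrix}x(k)\\u(k)\end{pmatrix}=\begin{pmatrix}S\\S'\end{pmatrix}\zeta(k)+\sum_{j=0}^{l}\begin{pmatrix}D_j\\D_j'\end{pmatrix}y(k+j),\qquad\zeta(k+1)=Z\zeta(k)+Gy(k),\tag{7}$$
with arbitrary $\zeta(0)$ and $y(\cdot)$. They satisfy $y=Hx$ and $\zeta=Fx$ for a fixed matrix $F$. Moreover, $FS=I$, $HS=0$, and the eigenvalues of $Z$ are the zeros.

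**Proof.** With $\chi=(x,u)$, the nominal dynamics and the equation $y=Hx$ read
$$\mathcal E\chi^+=\mathcal A\chi-\begin{pmatrix}0\\y\end{pmatrix},\qquad\mathcal E=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad\mathcal A=\begin{pmatrix}A&B\\H&0\end{pmatrix}.$$
Since $\det(z\mathcal E-\mathcal A)\not\equiv0$, the Weierstrass form [12, Ch. XII] provides real invertible $T_1,T_2$ with
$$T_1\mathcal ET_2=\mathrm{diag}(I,\mathcal N),\qquad T_1\mathcal AT_2=\mathrm{diag}(Z,I),\qquad\mathcal N^{l+1}=0.$$
For $(\zeta,\eta)=T_2^{-1}\chi$, the equations become $\zeta^+=Z\zeta+Gy$ and $\mathcal N\eta^+=\eta+G'y$. The latter has the unique solution $\eta(k)=-\sum_{j\le l}\mathcal N^jG'y(k+j)$, which gives (7). The vector $\zeta$ is the first block of $T_1\mathcal E\chi$, so it depends only on $x$. Taking $y\equiv0$ gives $FS=I$ and $HS=0$. ∎

Choose coordinates with $Z=\mathrm{diag}(Z_{\rm s},Z_{\rm u})$, separating the eigenvalues inside and outside the unit circle. Partition $\zeta,S,F,G$ accordingly. We may assume $\|Z_{\rm s}\|<1$, and we fix $\bar\zeta>0$ with
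$$\|Z_{\rm s}\|\bar\zeta+\max_{y\in\mathbb Y}\|G_{\rm s}y\|\le\bar\zeta-1.\tag{8}$$
Call a trajectory (7) *confined* if $y(k)\in\mathbb Y$ for all $k$, $\|\zeta_{\rm s}(0)\|\le\bar\zeta$, and $\zeta_{\rm u}$ is bounded. The last condition is equivalent to
$$\zeta_{\rm u}(0)=-\sum_{k\ge0}Z_{\rm u}^{-k-1}G_{\rm u}y(k).\tag{9}$$
By (8), tails of confined trajectories are confined. Hence (7) and (9) give a bound $\|(x(k),u(k))\|\le R_0$ for all confined trajectories, where $R_0$ depends only on $A,B,H,\mathbb Y$.

**Assumption 3** (Loose remaining constraints). The set $\mathbb X_{\rm o}\times\mathbb U$ contains the Euclidean ball of radius $R_0$ about the origin.

Some condition of this kind is needed, since tight remaining constraints can make the output constraint redundant.

Let $\mathbb D$ be the set of initial states of confined trajectories. Assumption 3 gives $\mathbb D\subseteq\mathbb K$, and the input $u\equiv0$ shows $0\in\mathrm{int}\,\mathbb D$. If there is a zero outside the unit circle, define on $\mathbb D$
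$$\mu(x):=\max\{s\ge0:\ x+S_{\rm u}\alpha\in\mathbb D\text{ whenever }\|\alpha\|\le s\},\qquad\mathbb T:=\{x\in\mathbb D:\mu(x)=0\}.$$
The margin $\mu$ is positive on $\mathrm{int}\,\mathbb D$, so $\mathbb T$ is bounded away from the origin.

**Lemma 3.** Let Assumptions 1–3 hold, and suppose there is a zero outside the unit circle. Then:

(i) $\mu$ is well defined and Lipschitz on $\mathbb D$;

(ii) every $x\in\mathbb D$ is within distance $C\mu(x)$ of a point of $\mathbb T$;

(iii) every confined trajectory satisfies $\mu(x(1))\le\|Z_{\rm u}\|\,\mu(x(0))$.

**Proof. Part I:** For $x\in\mathbb D$, let $\mathcal R(x)$ be the set of all right-hand sides of (9) subject to
$$y(k)\in\mathbb Y\ \text{ for all }k,\qquad\sum_{j=0}^lD_jy(j)=(I-SF)x.\tag{10}$$
This set is nonempty, convex and compact. Since $FS=I$, adding $S_{\rm u}\alpha$ to $x$ changes neither $(I-SF)x$ nor $F_{\rm s}x$. Lemma 2 therefore gives
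$$x+S_{\rm u}\alpha\in\mathbb D\iff F_{\rm u}x+\alpha\in\mathcal R(x).$$
Thus $\mu(x)$ is the distance from $F_{\rm u}x\in\mathcal R(x)$ to the boundary of $\mathcal R(x)$:
$$\mu(x)=\min_{\|p\|=1}\ \max_{\xi\in\mathcal R(x)}p^\top(\xi-F_{\rm u}x).\tag{11}$$

By Hoffman's theorem [13], two nonempty polyhedra with the same constraint matrix have Hausdorff distance at most a constant times the distance of their right-hand sides. The constant depends only on the matrix. In (10), $x$ restricts only the finitely many variables $y(0),\dots,y(l)$. Hence $\mathcal R$ is Lipschitz on $\mathbb D$ in the Hausdorff distance, and (11) gives (i).

**Part II:** Choose $\alpha$ with $\|\alpha\|=\mu(x)$ such that $F_{\rm u}x+\alpha$ is on the boundary of $\mathcal R(x)$. Since $\mathcal R(x+S_{\rm u}\alpha)=\mathcal R(x)$, we have $x+S_{\rm u}\alpha\in\mathbb T$. This proves (ii).

**Part III:** Let $\|\alpha\|\le\mu(x(1))/\|Z_{\rm u}\|$. The trajectory (7) with $y\equiv0$ and $\zeta(0)=(0,\alpha)$ moves $S_{\rm u}\alpha$ to $S_{\rm u}Z_{\rm u}\alpha$. By superposition, some input moves $x(0)+S_{\rm u}\alpha$ to $x(1)+S_{\rm u}Z_{\rm u}\alpha\in\mathbb D$. Continue from there with a confined trajectory. The values $y(0)$ and $\zeta_{\rm s}(0)$ are unchanged, so the whole trajectory is confined. Hence $x(0)+S_{\rm u}\alpha\in\mathbb D$, which proves (iii). ∎

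### 4.3 The optimal trade-off

The following theorem shows that the zeros alone decide the order of the trade-off.

**Theorem 3.** Let Assumptions 1–3 hold.

(a) If all zeros lie inside the unit circle, the feasible sets are finitely determined, and Theorem 2(a) applies.

(b) Suppose some zero lies outside the unit circle. Let $N\ge1$ be finite, $\nu\ge0$, and let $\pi$ be any feedback with $\nu_N(\pi)\le\nu$. Then there is a closed-loop trajectory with
$$x(k)\in\mathbb X_N,\qquad|x(k)|\ge c,\qquad|w(k)|\le C(\nu+\tau_N)\qquad\text{for all }k.\tag{12}$$
Consequently, for $\nu\in(0,1]$,
$$\frac c\nu\le\gamma_N^*(\nu)\le\frac C\nu\qquad\text{whenever }\tau_N\le\nu\text{ or }N=\infty.\tag{13}$$

**Proof. Part I:** In case (a), $\zeta=\zeta_{\rm s}$. Take a nominal trajectory in $\mathbb X\times\mathbb U$ from any $x\in\mathbb K$. By (8), $\|\zeta\|$ drops by at least one per step until it is at most $\bar\zeta$, and it then stays at most $\bar\zeta$. Thus $\|\zeta(k_0)\|\le\bar\zeta$ for some $k_0$ independent of $x$.

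In (7), replace $y(k)$ by zero for $k>k_0+l$. States and inputs up to time $k_0$ are unchanged. The new tail from $k_0$ is confined, so it lies in $\mathbb X\times\mathbb U$. After time $k_0+l$, we have $x=S\zeta$ and $\zeta^+=Z_{\rm s}\zeta$. The state therefore reaches $r\mathbb B$ by a time $N_0$ independent of $x$. Hence $\mathbb X_{N_0}=\mathbb K$.

**Part II:** In case (b), put $\mathbb T_N=(1-\tau_N)\mathbb T$. This set is nonempty by Lemma 3(ii), and it lies in $\mathbb X_N$ by Lemma 1. It is bounded away from the origin uniformly in $N$. We show that a disturbance of the size in (12) always returns the state to $\mathbb T_N$.

Let $x=(1-\tau_N)\hat x$ with $\hat x\in\mathbb T$, and put $\beta=1+\nu/r$. The nominal closed-loop trajectory from $x$ stays in $\mathbb X+\nu\mathbb B\subseteq\beta\mathbb X$. After division by $\beta$, it is bounded, its outputs lie in $\mathbb Y$, and $\|\zeta_{\rm s}(0)\|\le\bar\zeta$. It is therefore confined.

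Let $p=(Ax+B\pi(x))/\beta$ be its second state. Lemma 3(iii), Lemma 3(i) and $\mu(\hat x)=0$ give
$$\mu(p)\le\|Z_{\rm u}\|\,\mu(x/\beta)\le C\,|x/\beta-\hat x|\le C(\nu+\tau_N).$$
By Lemma 3(ii), there is $\hat x'\in\mathbb T$ with $|\hat x'-p|\le C(\nu+\tau_N)$. The disturbance $w=(1-\tau_N)\hat x'-\beta p$ yields $x^+\in\mathbb T_N$, and
$$|w|\le|\hat x'-p|+\bar r(\tau_N+\nu/r)\le C(\nu+\tau_N).$$
Induction proves (12), and hence $\gamma(\pi)\ge c/(\nu+\tau_N)$. Monotonicity in $N$ and Theorem 1(b) give (13). ∎

In case (b), Theorem 1(a) and (12) yield, for all $\lambda\ge1$,
$$c\min\Big\{\sqrt{\tfrac{\lambda}{1+\log\lambda}},\ (1+\kappa)^N\Big\}\le\gamma(\pi_{N,\lambda})\le C\sqrt\lambda,\qquad\nu_N(\pi_{N,\lambda})\ge\frac c{\sqrt\lambda}-\tau_N.$$
For small $\nu$, a weight of order $\nu^{-2}\log(1/\nu)$ thus attains (13) up to a factor of order $\sqrt{\log(1/\nu)}$.

The trajectory (12) also limits performance bounds. Any estimate
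$$\sum_{k<T}\ell(x(k),u(k))\le J_0(x(0))+\Gamma\sum_{k<T}|w(k)|^2$$
that holds for all $T$, all disturbances and all $x(0)\in\mathbb X_N$, with $J_0$ finite, requires $\Gamma\ge c/(\nu+\tau_N)^2$. For long horizons, a squared violation $O(1/\lambda)$ therefore forces $\Gamma\ge c\lambda$. On these plants, no static feedback can improve the order of one bound in [1, Thms. 2 and 3] and keep the other, uniformly in the horizon. This includes designs with slack variables, exact penalties or barrier functions.

**Remark 1** (Controllers with memory). Some restriction on memory is necessary. A controller that simulates the nominal MPC from $x(0)\in\mathbb X_N$ and ignores all later measurements has no nominal violation and has the open-loop gain. The proof of (12) does cover every deterministic causal controller whose guarantee can be restarted. By this we mean that, after any history, $x(k)\in\mathbb X_N$ and the absence of further disturbances imply a future violation of at most $\nu$.

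## 5 Single-input plants and constant offsets

For a real zero larger than one, a constant input offset suffices and the bound is explicit. Assumptions 2 and 3 are not needed. The proof uses the classical identity behind undershoot [14].

**Proposition 1.** Let Assumption 1 hold with $m=1$, and let $H$ be a row vector with $Hx\le1$ on $\mathbb X$. Let $(x_{\rm s},u_{\rm s})\in\mathbb X\times\mathbb U$ be a steady state with $Hx_{\rm s}=1$. Suppose $g(z)=H(zI-A)^{-1}B$ vanishes at a real $z_0>1$, and let $g_*$ be its first nonzero Markov parameter. Choose $\tau\in[0,1)$ with $x_{\rm e}:=(1-\tau)x_{\rm s}\in\mathbb X_N$, for example $\tau=\tau_N$.

If $\nu_N(\pi)\le\nu$, then $x_{\rm e}$ is a closed-loop equilibrium under a constant disturbance $w=B\Delta$ with
$$|\Delta|\le\frac{\tau+\nu/r}{|g_*|\min\{1,z_0-1\}}.$$

**Proof.** Since $g(1)u_{\rm s}=1$, the parameter $g_*$ exists. Along the nominal closed loop from $x_{\rm e}$, put $\tilde u=u-(1-\tau)u_{\rm s}$ and $\tilde y=H(x-x_{\rm e})$. Both sequences are bounded, and $\tilde y(k)\le\epsilon:=\tau+\nu/r$. Furthermore,
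$$\sum_{k\ge0}z_0^{-k}\tilde y(k)=g(z_0)\sum_{k\ge0}z_0^{-k}\tilde u(k)=0.$$
The first value of $\tilde y$ that can be nonzero is $g_*\tilde u(0)$. Bounding all later values by $\epsilon$ gives $-\epsilon/(z_0-1)\le g_*\tilde u(0)\le\epsilon$. Take $\Delta=-\tilde u(0)$. ∎

## 6 Examples

### 6.1 A second-order plant

Let $x^+=(u,x_1)+w$, $\mathbb U=[-2,2]$, $Q=I$, $R=1$, and
$$\mathbb X=\{x\in[-2,2]^2:\ -1\le2x_2-x_1\le1\}.$$
Here $g(z)=(2-z)/z^2$ and $x_{\rm s}=(1,1)$. The LQR is $u=0$, and $\mathbb X_{\rm f}=\{x\in\mathbb X:-\frac12\le x_1\le\frac12\}$. The inputs $u(k)=1-2^{k+1}\tau$ show that Proposition 1 applies with $\tau=2^{-N-1}$.

Thus, for any feedback that nominally respects the constraints on $\mathbb X_{20}$, an input offset below $5\cdot10^{-7}$ creates an equilibrium next to $(1,1)$. The uncontrolled plant settles in two steps.

**Remark 2** (Fixed horizons). The general results of [1] allow nonconvex constraints. A variation in the spirit of [9] then shows sharpness at a fixed horizon. Keep this plant and cost, and take $N=2$, $\mathbb X_{\rm f}=[-1,1]^2$ and
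$$\mathbb X=([-2,2]\times[-1,1])\cup(\{1\}\times[1,2]).$$
For $\nu\in(0,\frac12]$, the state $x=(1+2\nu,1)$ is feasible with the inputs $(1,0)$. If $\nu_2(\pi)\le\nu$, its successor $(\pi(x),1+2\nu)$ must be within $\nu$ of the added segment. A constant disturbance of norm at most $5\nu$ then holds the state at $x$, so $\Gamma\ge c/\nu^2$. Both rates in [1, Thms. 2 and 3] are therefore attained on this instance as $\lambda\to\infty$.

### 6.2 Every intermediate exponent

Under Assumptions 2 and 3, the exponent of the trade-off is zero or one. For general polytopic constraints, every value in between occurs.

**Theorem 4.** For each $\theta\in(0,1)$, there is a problem with $n=4$ and $m=2$ that satisfies Assumption 1 and
$$c\nu^{-\theta}\le\gamma_\infty^*(\nu)\le C\nu^{-\theta},\qquad0<\nu<\tfrac12.$$
On the same problem, $\gamma(\pi_{N,\lambda})\ge c/(\nu_N(\pi_{N,\lambda})+2^{-N})$ for all $N\ge1$ and $\lambda>0$.

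**Proof.** Put $q=2^\theta$. We use shifted coordinates $x=(a,a',b,b')$, in which the origin corresponds to $x_\circ=(1,1,0,0)$ and $u_\circ=(1,0)$. Let
$$x^+=(u_1,a,u_2,b)+w,\qquad\mathbb U=[0,2]\times[-1,1],\qquad Q=I,\quad R=I,$$
$$\mathbb X=\{x:\ (a,b)\in\mathbb U,\ (a',b')\in\mathbb U,\ a\le2a',\ b\ge qb'-4a'\}.$$
Assumption 1 holds with $P=\mathrm{diag}(2,1,2,1)$. The LQR is $u=u_\circ$, and $\mathbb X_{\rm f}=\{x\in\mathbb X:a\ge\frac12\}$.

**Part I:** For $a\ge0$, define
$$\phi(a)=\inf_{j\ge0}\Big(q^{-j}+4a\sum_{i<j}2^iq^{-i-1}\Big).$$
This function is nondecreasing and upper semicontinuous. It equals one for $a\ge\frac12$ and satisfies
$$\phi(a)=\min\{1,(\phi(2a)+4a)/q\}.\tag{14}$$
For $0<a<\frac12$, choose $j$ with $2^ja\in[\frac12,1)$. Iterating (14) gives $\phi(a)\ge q^{-j}\ge a^\theta$. The $j$-th term of the infimum gives $\phi(a)\le(1+\frac4{2-q})(2a)^\theta$. Hence $\phi(a)\le Ca^\theta$ for all $a>0$.

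Unrolling the recursion shows that, for any sequence $b(\cdot)$ and any $t\ge0$,
$$\big[\,b(k)\le1\text{ and }b(k+1)\ge qb(k)-4\cdot2^kt\ \text{ for all }k\,\big]\ \Longrightarrow\ b(0)\le\phi(t).\tag{15}$$
In particular, $b\le\phi(a)$ on $\mathbb K$.

**Part II:** We construct a feedback. If $a\ge\frac12$, apply $u_\circ$. Otherwise, let $t\le\frac12$ be the least number with $t\ge\max\{\nu,a\}$ and $\phi(t)\ge\min\{b,1\}$, and apply $u=(2t,\phi(2t))$.

The conditions $(a,b)\in\mathbb U$ and $b\le\phi(a)$ hold on $\mathbb K$ and are preserved nominally. Under them, the successor lies in $\mathbb X$ if $a\ge\frac12$. If $a<\frac12$, then $t=\max\{\nu,a\}$, and the successor is within $\nu$ of $(2t,t,\phi(2t),b)$. This point lies in $\mathbb X$ by (14). Hence $\nu_\infty(\pi)\le\nu$.

Now let $\bar w\le(q-1)\nu^\theta/10$. While $a$ and $a^+$ are below $\frac12$, we have $t^+\ge2t-\bar w$ and $\phi(t^+)\ge\phi(2t)-\bar w$. By (14), the quantity $\Phi=4t+\phi(t)\le3$ satisfies
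$$\Phi^+\ge\Phi+(q-1)\phi(t)-5\bar w\ge\Phi+\tfrac12(q-1)\nu^\theta.$$
So $a\ge\frac12$ holds eventually. It then persists, with $u=u_\circ$. Together with (3), this gives $\gamma(\pi)\le C\nu^{-\theta}$.

**Part III:** Let $\pi$ be any feedback with $\nu_\infty(\pi)\le\nu$, and put $\mathbb M=\{(\nu,\nu,b,b')\in\mathbb X:b\le0\}$. The inputs $u=(\min\{2a,1\},0)$ show $\mathbb M\subseteq\mathbb X_\infty$. A nominal closed-loop trajectory from $\mathbb M$ therefore satisfies
$$a(k+1)\le2a(k)+3\nu,\qquad b(k+1)\ge qb(k)-4a(k)-7\nu.$$
The first inequality gives $a(k)+3\nu\le2^{k+2}\nu$. Applying (15) from time one with $t=8\nu$, the first input satisfies
$$0\le u_1\le5\nu,\qquad\max\{-1,qb-11\nu\}\le u_2\le\phi(8\nu).$$
Let $\tilde b$ be the point of $[\max\{-1,qb\},0]$ nearest to $u_2$. A disturbance of norm at most $C\nu^\theta$ moves the successor to $(\nu,\nu,\tilde b,b)\in\mathbb M$. Since $\mathbb M$ has distance at least $\frac12$ from $x_\circ$, we obtain $\gamma(\pi)\ge c\nu^{-\theta}$.

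**Part IV:** Let $\delta=2^{-N-1}$ and $x=(\delta,\delta,0,0)\in\mathbb X_N$. In the relaxed MPC problem at $x$, setting all predicted values of $b,b',u_2$ to zero preserves feasibility and does not increase the cost. By uniqueness of the minimizer, $u_2=0$. Also, $0\le u_1\le2\delta+3\nu_N(\pi_{N,\lambda})$. The constant disturbance $(\delta-u_1,0,0,0)$ holds the state at $x$, which proves the last claim. ∎

The feedback of Part II records progress of size $\nu$ in $a$ as a displacement of size $\nu^\theta$ in $b$, where small disturbances cannot erase it. This costs nominal performance, so the MPC does not do it.

## 7 Conclusion

For stable linear plants with polytopic constraints, static feedback can combine vanishing violation with a horizon-independent gain exactly when the feasible sets are finitely determined. For square output constraints under Assumptions 2 and 3, this is the minimum-phase condition, and the rates in [1] then improve. With a non-minimum-phase zero and a long horizon, the optimal gain has order $1/\nu$, so the exchange between the two rates is imposed by the plant.

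We have not determined whether the logarithm in (4) is necessary for the relaxed MPC. Sharp rates for general non-square outputs and for zeros on the unit circle also remain open.
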